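# Staggered Resets for Encrypted Linear Controllers: The Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic controller can run on Paillier ciphertexts indefinitely if its state is erased every $T$ steps. This paper determines the cost of erasure when $q$ units are reset in turn and receive only measurements. The plant is linear, and the controller to be reproduced is stabilizing, linear and time-invariant, with at least one nonzero pole. With one unit and large $T$, the best nonlinear law leaves a worst-case error of order one and a mean-square error of order $1/T$. For each fixed $q\ge2$, the least worst-case and root-mean-square errors equal $e^{-\gamma_qT/q}$ up to polynomial factors in $T$, where $\gamma_q$ is an explicit function of the controller's poles. The exponent is positive unless the controller has spectral radius one. This includes unstable controllers, for which the worst-case error of linear laws is bounded away from zero. For bounded disturbances, every positive exponent is attained with Paillier's encryption and without re-encryption.

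## I. Introduction

Homomorphic encryption lets a cloud server evaluate a feedback law on measurements that it cannot read [2], [3]. Dynamic controllers are the difficult case. Each update multiplies the encrypted state by fractional coefficients, the server cannot round the result, and the state outgrows the plaintext space. Short of fully homomorphic encryption, there are four main remedies:

1. The actuator returns fresh encryptions of the control inputs [4]. This needs a return channel.
2. The state matrix is made integer [5], [6]. With time-varying coefficients this can be done to any accuracy [7], but the unstable part of the encrypted state is then kept forever.
3. The controller is replaced by a finite impulse response (FIR) filter [8]. The plant must then admit a stable stabilizing controller.
4. The state is reset to zero every $T$ steps, as proposed by Murguia, Farokhi and Shames [1]. Nothing is sent back and old data are discarded, but each reset causes a transient [9].

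This paper concerns the last remedy. The authors of [1] gave sufficient conditions for stability and left open how features such as unstable poles affect what is feasible for a given horizon. Here that question is posed for performance, over all control laws, and for $q$ units whose resets are evenly staggered. The units exchange no data and never see the applied input. The least achievable deviations from a given closed loop are as follows.

| Units | Controller | Worst case | Mean square |
|---|---|---|---|
| $q=1$ | not static | $\Theta(1)$ | $\Theta(1/T)$ |
| fixed $q\ge2$ | spectral radius not $0$ or $1$ | $T^{\pm O(1)}e^{-\gamma_qT/q}$ | $T^{\pm O(1)}e^{-2\gamma_qT/q}$ |
| fixed $q\ge2$ | spectral radius $1$, all Jordan blocks on the unit circle of size $r$ | $\Theta(T^{-r})$ | $\Theta(T^{-2r-1})$ |

A standby copy of a stable controller converges to the active copy, so a second unit clearly helps there. A standby copy of an unstable controller diverges. However, if the active copy was started from a point of a fine lattice, the divergence identifies that point. Unstable poles thus make the measurements a record of the controller's past state. Spare room in this record can also hold integrator states and slow stable modes. The exponent $\gamma_q$ results from dividing that room optimally.

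Finite-window policies are known to be near-optimal under filter stability when the window also contains past inputs [10], [11]. Classical bumpless transfer likewise uses the applied input [12]. Neither applies here. Several ideas below come from elsewhere. Quantizing a state so that a forgetful controller can recover it goes back to Witsenhausen [13] and to Mitter and Sahai [14]. Lattice decoding with side information is developed in [15], and the link between entropy and Bode's integral in [16], [17].

Section II collects background material. Section III states the limits, the design that attains them, and its encrypted implementation. Section IV works through examples and Section V concludes. The proofs are in the appendices.

## II. Preliminary Material

Paillier's scheme [2] encrypts integers modulo a public modulus. Without the private key, one can add encrypted integers and multiply them by known integers. The scheme is semantically secure under the decisional composite residuosity assumption.

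The *covolume* of a full-rank lattice in $\mathbb R^n$ is the volume of its Voronoi cell.

**Proposition 1.**
1. (Siegel [18]) For $n\ge2$ and $V_0>0$, there is a random lattice of covolume $V_0$ whose expected number of nonzero points in any Borel set $X$ is $\operatorname{vol}(X)/V_0$.
2. (From Minkowski's second theorem [19]) If a lattice of covolume one has no nonzero vector shorter than $\rho$, its Voronoi cell has radius bounded in terms of $n$ and $\rho$.
3. (Hall [20]) Suppose that each left vertex of a bipartite graph has finitely many neighbours, and any $i$ left vertices have at least $i$ neighbours. Then some matching covers the left vertices.

Entropy, differential or discrete, is written $\mathbb H$, and mutual information $\mathbb I$. Their standard properties [22] are used freely. The symbol $|\cdot|$ is the Euclidean or operator norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, $a^+=\max(a,0)$, and $y[a,b)$ stacks $y[a],\dots,y[b-1]$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the plant, the controller, the noise covariances and $q$.

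## III. Dynamic Controllers with Staggered Resets

The plant is
$$x[k+1]=Ax[k]+Bu[k]+w[k],\qquad y[k]=Cx[k]+v[k].\tag{1}$$
The *ideal loop*, whose signals carry the mark $\circ$, is (1) in feedback with
$$\xi^\circ[k+1]=A_c\xi^\circ[k]+B_cy^\circ[k],\qquad u^\circ[k]=C_c\xi^\circ[k]+D_cy^\circ[k],\qquad \xi^\circ[0]=0.\tag{2}$$
The following assumption holds throughout.

**Assumption 1.** The realization (2) is minimal, has order $n_c\ge1$, and
$$F=\begin{bmatrix}A+BD_cC&BC_c\\B_cC&A_c\end{bmatrix}$$
is Schur stable.

Let $T=qS$ and $L=(q-1)S$. *Period* $j$ is the interval $jS\le k<(j+1)S$. One unit is erased at the start of each period, in cyclic order, and a memoryless actuator combines the units' outputs. Every such scheme belongs to the following class.

**Definition 1.** A *$(q,T)$-law* has the form
$$u[k]=f_k\big(y[jS-L],\dots,y[k]\big)\quad\text{for $k$ in period $j$},$$
where the $f_k$ are arbitrary Borel maps and $y[k]=0$ for $k<0$.

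Drive both loops by the same $x[0],w,v$, and put $d[k]=(x[k]-x^\circ[k],\,u[k]-u^\circ[k])$.

- The *worst-case error* is the supremum of $|d[k]|$ over all $k$ and all data with $|x[0]|,|w[t]|,|v[t]|\le1$ for every $t$.
- The *mean-square error* is $\limsup_N N^{-1}\sum_{k<N}\|d[k]\|^2$. Here $x[0]$, $w$, $v$ are independent, centred and Gaussian. The noises are white with positive definite covariances, and $x[0]$ has the steady-state Kalman prediction error covariance.

Their infima over all $(q,T)$-laws are $\mathcal E(q,T)$ and $\mathcal D(q,T)$.

**Theorem 1.** For all large $T$, $\mathcal E(1,T)\asymp1$ and $\mathcal D(1,T)\asymp1/T$. Resetting (2) to zero attains both orders.

*Proof:* See Appendix B.

So the scheme of [1] is order-optimal for one unit. For several units, list the nonzero eigenvalues $\lambda_i$ of $A_c$ with multiplicity, and set
$$h_i=(\log|\lambda_i|)^+,\quad h=\sum_ih_i,\quad m_i=(-\log|\lambda_i|)^+,\quad g_i(\gamma)=\big(\gamma-(q-1)m_i\big)^+.$$
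Let $\gamma_q$ be the largest $\gamma\ge0$ such that
$$\sum_i g_i(\gamma)\le(q-1)h\qquad\text{and}\qquad\sum_i\min\{m_i,g_i(\gamma)\}\le h.\tag{3}$$

**Theorem 2.** Suppose that $A_c$ has a nonzero eigenvalue, and fix $q\ge2$. There is a constant $\kappa$ such that, for all large $T=qS$, both $\mathcal E(q,T)$ and $\mathcal D(q,T)^{1/2}$ lie between
$$T^{-\kappa}e^{-\gamma_qT/q}\qquad\text{and}\qquad T^{\kappa}e^{-\gamma_qT/q}.$$

*Proof:* See Appendix C for the lower bounds. The upper bounds follow from Theorem 4 if $\gamma_q>0$, and from Theorem 1 with horizon $S$ if $\gamma_q=0$.

The exponent does not depend on the plant, which may be unstable. By (3), it vanishes exactly when $A_c$ has spectral radius one.

The two inequalities can be read as follows. The measurements carry $h$ nats per step about the past. The first inequality says that a unit must learn $g_iS$ nats about mode $i$ in the $L$ steps before it takes over. The second says that the stable modes must not produce needed information faster than the measurements carry it.

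For unstable controllers, nonlinearity is essential.

**Proposition 2.** If $h>0$, every $(q,T)$-law with linear $f_k$ has worst-case error at least a positive constant independent of $q$ and $T$.

*Proof:* See Appendix D.

The next result refines the case $\gamma_q=0$, which includes PI controllers.

**Theorem 3.** Suppose that $A_c$ has spectral radius one, and that its Jordan blocks on the unit circle have sizes between $r_-$ and $r_+$. For fixed $q\ge2$ and large $T$,
$$T^{-r_+}\lesssim\mathcal E(q,T)\lesssim T^{-r_-},\qquad T^{-2r_+-1}\lesssim\mathcal D(q,T)\lesssim T^{-2r_--1}.$$
A linear law attains the upper bounds.

*Proof:* See Appendix E.

**Corollary 1.** Let (2) realize the optimal LQG controller for the average of $x^\top Q_xx+u^\top Q_uu$, with $Q_x,Q_u\succ0$. The least excess cost of a $(q,T)$-law is within constant factors of $\mathcal D(q,T)$, the factors depending only on the weights.

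*Proof:* See Appendix F.

### A. Synthesis of Restarting Controllers

From now on $S$ is large, and $\mathsf p$ denotes a constant power of $S$ that may change from line to line. Choose coordinates in which $A_c$ has one diagonal block $A_l$ for each modulus $\rho_l$ of its eigenvalues. If $\rho_l>0$, then
$$|A_l^t|\le\mathsf p\,\rho_l^t\qquad(-T\le t\le T).\tag{4}$$
Each coordinate inherits $h_i$, $m_i$ and $g_i$ from its block, with $g_i=0$ on a nilpotent block.

Suppose $\gamma_q>0$. Write $g_i=g_i(\gamma_q)$, $\theta_i=e^{-g_iS}$ and $\delta=e^{-\gamma_qS}$. Call the $n$ coordinates with $g_i>0$ *retained*. They include all coordinates with $|\lambda_i|\ge1$, where $\theta_i=\delta$.

On the retained coordinates, let $M$ be block diagonal, with block $A_l^S$ if $m_l\le g_l$ and block $\theta_lI$ otherwise. Then (3) and (4) give
$$\prod_i\theta_i\ge e^{-hL},\qquad|\det M|\ge1,\qquad|M_l-A_l^S|\le\mathsf p\,\theta_l.\tag{5}$$

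**Lemma 1.** There are lattices $\Lambda_j\subset\mathbb R^n$ and Borel maps $\psi_j:\Lambda_j\times\mathbb R^n\to\Lambda_{j+1}$, for $j\ge1-q$, with $\psi_j(0,0)=0$ and the following properties.

1. Coordinate $i$ of $\psi_j(\zeta,b)-M\zeta-b$ has modulus at most $\mathsf p\,\theta_i$.
2. Given $b_j,\dots,b_{j+q-2}$, at most one sequence $\zeta_j,\dots,\zeta_{j+q-1}$ with $\zeta_j\in\Lambda_j$ and $\zeta_{t+1}=\psi_t(\zeta_t,b_t)$ has all its terms of norm at most $2S$.

For $q=2$ one lattice suffices, and $\psi(\zeta,b)$ is a lattice point nearest to $M\zeta+b$ in a weighted norm.

*Proof:* See Appendix G.

Lattice points are padded with zeros to length $n_c$, and $\psi_j$ reads only the retained coordinates of $b$. Superscripts $\mathrm e$ and $\mathrm s$ select the coordinates with $|\lambda|\ge1$ and $|\lambda|<1$. Let
$$b_j=\sum_{t=0}^{S-1}A_c^{S-1-t}B_c\,y[jS+t].$$
This is the state that a controller reset to zero would reach at the end of period $j$.

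A *chain of age $a$ at $j$* is a sequence $\zeta_{j-a},\dots,\zeta_j$ with $\zeta_t\in\Lambda_t$ and $|\zeta_t|\le2S$, such that
$$\zeta_{t+1}=\psi_t(\zeta_t,b_t)\quad\text{and}\quad|b_t^{\mathrm s}|\le2S\qquad(j-a\le t<j).$$
The single point $0$ is a chain of age zero.

**Restart rule.** At time $jS$, choose a chain of the greatest age $a=a_j\le q-1$, breaking ties in a fixed order. Run the controller (2) on $y$ during period $j$, starting from the state $\hat\xi_j$ given by
$$\hat\xi_j^{\mathrm e}=\zeta_j^{\mathrm e},\qquad\hat\xi_j^{\mathrm s}=\Big(A_c^{aS}\zeta_{j-a}+\sum_{t=j-a}^{j-1}A_c^{(j-1-t)S}b_t\Big)^{\mathrm s}.\tag{6}$$
Since $\hat\xi_j$ depends only on $b_{j-q+1},\dots,b_{j-1}$, this is a $(q,T)$-law. It uses no model of the plant.

**Theorem 4.** If $q\ge2$ and $0<\gamma_q<\infty$, the restart rule has worst-case error at most $\mathsf p\,\delta$ and mean-square error at most $\mathsf p\,\delta^2$.

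*Proof:* See Appendix H.

### B. Encrypted Implementation

The cloud runs the fixed-point controller of [1], reset to zero every $S$ steps. It keeps the encrypted final states of the last $q-1$ periods and sends them with each output. At time $jS+t$ the actuator decrypts, computes $\hat\xi_j$, and adds $C_cA_c^t\hat\xi_j$ to the output.

**Theorem 5.** Under the hypotheses of Theorem 4, this scheme can be implemented with a Paillier modulus of $O(T^2)$ bits so that no measurement sequence causes an overflow and the worst-case error is at most $\mathsf p\,\delta$. The cloud stores $qn_c$ ciphertexts. The actuator stores no signals and sends nothing back.

*Proof:* See Appendix I.

**Remark 1.** Accuracy $\varepsilon$ thus needs a horizon $T=O(\log(1/\varepsilon))$. With one unit, a small worst-case error is impossible, and a root-mean-square error $\varepsilon$ needs $T\gtrsim\varepsilon^{-2}$. The gain is paid for at the actuator. For $q=2$ it performs two searches in one lattice of dimension at most $n_c$. For $q>2$ the lattices vary with $j$ and come from an existence argument, and no efficient search is claimed.

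## IV. Case Study of a Plant with No Stable Stabilizer

Consider the plant and controller
$$P(z)=\frac{z-2}{z(z-3)},\qquad K(z)=\frac{-9z}{z-6},$$
with $(A_c,B_c,C_c,D_c)=(6,1,-54,-9)$. The closed-loop polynomial is $z^3$. The plant has one real pole between its zeros at $2$ and $\infty$, so no stable linear time-invariant controller stabilizes it [24]. In particular, no time-invariant FIR filter does.

Here $\gamma_q=(q-1)\log6$, and for two units the design simplifies. Take $N_0>2\sup|\xi^\circ|+2$, with the supremum over unit-bounded disturbances, and let $\Lambda=N_06^{-S}\mathbb Z$. If $\hat\xi_j\in\Lambda$, the final state $6^S\hat\xi_j+b_j$ is congruent to $b_j$ modulo $N_0$. While that state lies in $(-N_0/2,N_0/2)$, it is therefore the centred remainder of $b_j$. Rounding this remainder to $\Lambda$ gives $\hat\xi_{j+1}$. For $T=24$, each restart moves the state by less than $2.3\times10^{-10}N_0$.

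Two other pole patterns show the sharing in (3).

- For poles $\{\lambda,1\}$ with $\lambda>1$, one finds $\gamma_q=\tfrac12(q-1)\log\lambda$. The integrator alone would allow only polynomial accuracy.
- For three poles of moduli $e,e^{-3/5},e^{-3/5}$, one finds $\gamma_q=\min\{\tfrac{11}{15}(q-1),\ \tfrac35(q-1)+\tfrac12\}$. This exceeds the exponent $\tfrac35(q-1)$ obtained by truncating the stable modes. The second inequality in (3) is the active one for $q\ge5$.

## V. Conclusions and Future Work

With one periodically reset unit, no control law removes the reset transient. With two or more, the transient is exponentially small unless the controller has spectral radius one, and (3) gives the best exponent. Three questions remain open: the exact polynomial order when Jordan blocks of different sizes lie on the unit circle, efficient decoding for $q>2$, and nonlinear controllers in place of (2).

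## Appendix A: Tools for the Lower Bounds

**Innovations.** Consider the Gaussian model. Let $K$ now denote the steady-state Kalman predictor gain, so that $A-KC$ is Schur stable. Define
$$\eta[k+1]=(A-KC)\eta[k]+w[k]-Kv[k],\qquad\eta[0]=x[0],\qquad e=C\eta+v.$$
The sequence $e$ does not depend on the control law. It is i.i.d. Gaussian with covariance $\Sigma_e\succ0$ [23]. Put $H_0=\mathbb H(e[0])$.

The vector $\hat x=x-\eta$ satisfies $\hat x[0]=0$, $\hat x[k+1]=A\hat x[k]+Bu[k]+Ke[k]$, and $y=C\hat x+e$. By induction, $y[0,k)$ and $e[0,k)$ determine each other. Hence
$$\mathbb H\big(y[k]\,\big|\,y[0,k)\big)=H_0.\tag{7}$$
Both $x[k]-x^\circ[k]$ and $s[k]=(\hat x^\circ[k],\xi^\circ[k])$ are functions of $e[0,k)$. Moreover,
$$s[k+1]=\Phi s[k]+\begin{bmatrix}K+BD_c\\B_c\end{bmatrix}y^\circ[k],\quad e[k]=y^\circ[k]-[C\ \ 0]s[k],\quad\Phi=\begin{bmatrix}A-KC&BC_c\\0&A_c\end{bmatrix}.\tag{8}$$

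Over $\ell$ steps, let $U$ be the zero-state input-output matrix of (8). It is triangular with unit diagonal. Let $\Gamma$ stack $[C\ \ 0]\Phi^t$ for $0\le t<\ell$, and let $\Delta=(y-y^\circ)[k,k+\ell)$. Then
$$Uy[k,k+\ell)=e[k,k+\ell)+\Gamma s[k]+U\Delta.\tag{9}$$

The covariance of $s[k]$ is bounded because the ideal loop is stable. Also,
$$\operatorname{Cov}\xi^\circ[k]\gtrsim I\qquad(k\ge n_c).\tag{10}$$
Indeed, given $e[0,k-n_c)$, the block $y^\circ[k-n_c,k)$ has a fixed positive definite covariance, and $(A_c,B_c)$ is controllable.

**Lemma 2.** Fix vectors $a,p$ with $p^\top a\ne0$. Suppose that $|A_c^ta|\lesssim1$ for $0\le t<\ell$, and let $k\ge n_c$. If $\|U\Delta\|$ is below a suitable positive constant, every Borel function $\varphi$ satisfies
$$\big\|p^\top\xi^\circ[k]-\varphi\big(y[k,k+\ell)\big)\big\|\gtrsim\ell^{-1/2}.$$

*Proof:* Write $\Sigma=\operatorname{Cov}\xi^\circ[k]$ and $\alpha=a^\top\Sigma^{-1}\xi^\circ[k]/(a^\top\Sigma^{-1}a)$. The variance of $\alpha$ is $\asymp1$. Regression gives $s[k]=s'+\alpha\bar a$, where $s'$ is independent of $\alpha$, $|\bar a|\lesssim1$, and the second block of $\bar a$ is $a$. The form of $\Phi$ gives $|\Gamma\bar a|^2\lesssim\ell$.

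First omit $U\Delta$ from (9). Given $s'$ and the resulting Gaussian observation, $\alpha$ has variance $\gtrsim1/\ell$. So, given the observation alone, $p^\top\xi^\circ[k]$ has variance $\sigma^2\gtrsim1/\ell$. Any estimate then errs by at least $\sigma/2$ with probability above $0.6$.

The entry of $U\Delta$ at time $t$ is a function of $e[0,t)$. By the chain rule and data processing, the joint law of $s[k]$ and (9) has relative entropy $O(\|U\Delta\|^2)$ with respect to the law without that term. By Pinsker's inequality, the error event still has probability at least $1/3$. ∎

**Masking.** Suppose a law has worst-case error at most $\varepsilon$, and fix $k\ge n_c$. Take $x[0]=0$ and zero disturbances before time $k-n_c$. At that time $\xi^\circ=0$ and $|x|\le\varepsilon$. From then on take
$$w=-Ax-Bu,\qquad v=\bar y-Cx,$$
so that $y$ equals a prescribed sequence $\bar y$. By induction on time, these disturbances have norm at most one as long as $\varepsilon$, $|\bar y|$ and $|\xi^\circ|$ stay below a small constant. During that time $y^\circ=\bar y+O(\varepsilon)$.

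By controllability, for any small fixed vector $a$ we obtain two runs with
$$\xi^\circ[k]=\pm a+O(\varepsilon),\qquad y[t]=0\quad(t\ge k).\tag{11}$$

## Appendix B: Proof of Theorem 1

Under reset to zero, $z=(x-x^\circ,\xi-\xi^\circ)$ evolves by $F$ between resets. If $|F^T|\le1/2$, then
$$|z[jT]|\le\tfrac12|z[(j-1)T]|+|\xi^\circ[jT]|.$$
So $z[jT]$ is bounded, in the worst case and in mean square. Since $\sum_t|F^t|^2<\infty$, both upper bounds follow.

For the lower bounds, let $k\ge n_c$ be a multiple of $T$, and choose $a$ with $C_ca\ne0$. The runs (11) have the same $u[k]=f_k(0)$, whereas $u^\circ[k]=\pm C_ca+O(\varepsilon)$. Hence $\varepsilon\gtrsim1$.

In the Gaussian model, $u[k]-D_cy[k]$ is a function of $y[k]$ that equals $C_c\xi^\circ[k]+O(|d[k]|)$. For $\ell=1$ we have $\|U\Delta\|\lesssim\|d[k]\|$. Lemma 2 therefore forces $\|d[k]\|\gtrsim1$ at every such $k$, and the mean-square error is $\gtrsim1/T$. ∎

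## Appendix C: Proof of the Lower Bounds in Theorem 2

**Claim.** If a $(q,T)$-law has $\|d[k]\|\le\varepsilon$ at $N=2S^2$ consecutive times in the Gaussian model, then $\varepsilon\ge e^{-\gamma_qS}/\mathsf p$.

We may assume that $\varepsilon$ is positive and below any fixed negative power of $S$. Write $\varepsilon=e^{-\gamma S}$. All blocks below lie in the given time interval.

*Step 1: entropy of a block.* For $\ell\le T$,
$$0\le\mathbb H\big(y[k,k+\ell)\big)-\ell H_0\le\ell h+O(\log S).\tag{12}$$
The left inequality follows from (7).

For the right one, drive (8) with the input $\Delta$. Choose the initial state $\beta$ in the strictly unstable subspace of $\Phi$ so that the strictly unstable component vanishes after $\ell$ steps. Solving that component backward and the others forward bounds all states by $\mathsf p|\Delta|$. Hence $U\Delta=\alpha+\Gamma\beta$ with $|\alpha|+|\beta|\le\mathsf p|\Delta|$.

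Let $\Xi=I\otimes\Sigma_e+\kappa_1\Gamma\Gamma^\top$, with a constant $\kappa_1\ge1$ such that $\operatorname{Cov}s[k]\preceq\kappa_1I$. Write $Y=y[k,k+\ell)$, and let $n_y$ be the dimension of $y$. By (9),
$$\|\Xi^{-1/2}UY\|\le\sqrt{n_y\ell}+\mathsf p\,\varepsilon.$$
Since $\det U=1$, comparison with the Gaussian density of covariance $\Xi$ gives
$$\mathbb H(Y)\le\ell H_0+\tfrac12\log\det\big(I+\kappa_1\Gamma^\top(I\otimes\Sigma_e^{-1})\Gamma\big)+1.$$
In a Jordan basis of $\Phi$, a column of $\Gamma$ belonging to an eigenvalue $\mu$ has norm at most $\mathsf p\max(1,|\mu|)^\ell$. The unstable eigenvalues of $\Phi$ are those of $A_c$. Hadamard's inequality bounds the determinant by $\mathsf p\,e^{2h\ell}$, which proves (12).

*Step 2: choice of a time.* Put $\ell=L+n_c$ and
$$G_j=\mathbb H\big(y[jS,jS+\ell)\big)-\ell H_0.$$
By (12), $0\le G_j\lesssim S$. Among $S+1$ consecutive indices there are thus two neighbours with $G_j-G_{j-1}\le O(1)$. For this $j$, set $k=jS$, $Y^-=y[k-S,k)$ and $Y^+=y[k,k+\ell)$.

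*Step 3: two estimates of $\xi^\circ[k]$.* By Definition 1, $Y^+$ determines $u$ and $y$ on $[k+L,k+L+n_c)$. By observability, it determines $\xi^\circ[k+L]$ with root-mean-square error $O(\varepsilon)$. Run each invertible block of (2) backward, with $y$ in place of $y^\circ$. By (4),
$$Y^+\text{ estimates }\xi_i^\circ[k]\text{ with error at most }\mathsf p\,e^{m_iL}\varepsilon.\tag{13}$$
For a stable block, running (2) forward from zero at time $k-S$ shows that
$$Y^-\text{ estimates }\xi_i^\circ[k]\text{ with error at most }\mathsf p\,(e^{-m_iS}+\varepsilon).\tag{14}$$

*Step 4: the first inequality.* Let $Z$ consist of the coordinates $\xi_i^\circ[k]$ with $g_i(\gamma)>0$. By (10), $\mathbb H(Z)\ge-O(1)$. By (13) and the Gaussian bound on entropy,
$$\mathbb H(Z\mid Y^+)\le-S\sum_ig_i(\gamma)+O(\log S).$$
Since $Z$ is a function of $y[0,k)$, (7) gives $\mathbb I(Z;Y^+)\le G_j$. With (12), this yields
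$$\sum_ig_i(\gamma)\le(q-1)h+O(\log S/S).\tag{15}$$

*Step 5: the second inequality.* Let $\beta_i=S\min\{m_i,g_i(\gamma)\}$. Let $\bar Z$ consist of the integers $\lfloor e^{\beta_i}\xi^\circ_i[k]\rfloor$ with $\beta_i>0$. By (10), these coordinates of $\xi^\circ[k]$ have a bounded joint density, so $\mathbb H(\bar Z)\ge\sum_i\beta_i-O(1)$.

By (13) and (14), each of $Y^+$ and $Y^-$ determines $\bar Z$ up to an integer error with second moment at most $\mathsf p$. Such an error has entropy $O(\log S)$. Therefore
$$\mathbb I(Y^-;Y^+)\ge\mathbb H(\bar Z)-\mathbb H(\bar Z\mid Y^-)-\mathbb H(\bar Z\mid Y^+)\ge\sum_i\beta_i-O(\log S).$$

On the other hand, (7) gives $\mathbb H(Y^-,Y^+)\ge G_{j-1}+(\ell+S)H_0$. Hence, by (12) and Step 2,
$$\mathbb I(Y^-;Y^+)\le\mathbb H(Y^-)-SH_0+G_j-G_{j-1}\le Sh+O(\log S).$$
It follows that
$$\sum_i\min\{m_i,g_i(\gamma)\}\le h+O(\log S/S).\tag{16}$$

The left sides of (3) are continuous, nondecreasing and piecewise linear, with integer slopes. By maximality, one of them meets its bound at $\gamma_q$ and has slope at least one just to the right. So (15) and (16) imply $\gamma\le\gamma_q+O(\log S/S)$, proving the claim.

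*Mean square.* If the mean-square error is less than $\varepsilon^2$, some interval of length $N$ has $\sum\|d[k]\|^2\le N\varepsilon^2$. Apply the claim with $\sqrt N\varepsilon$.

*Worst case.* Let $(f_k)$ have worst-case error at most $\varepsilon\le1$. In the Gaussian model, use the law $Nf_k(\cdot/N)$, saturated at a sufficiently large constant multiple of $N$.

If $x[0]$ and all noises before time $N$ have norm at most $N$, the saturation is inactive and $|d[k]|\le N\varepsilon$ for $k<N$. The complementary event has probability at most $e^{-\kappa_2N^2}$ for a constant $\kappa_2>0$. Saturation ensures $\mathbb E|d[k]|^4\le e^{O(N)}$. By the Cauchy–Schwarz inequality, $\|d[k]\|\le N\varepsilon+e^{-N}$ for $k<N$. Since $N=2S^2$, the claim gives $\varepsilon\ge e^{-\gamma_qS}/\mathsf p$. ∎

## Appendix D: Proof of Proposition 2

Let a linear law have a small worst-case error $\varepsilon$. Take $x[0]=0$, $w=-Bu$ and $v=\bar y$. Here $\bar y$ is supported on $[0,n_c)$ and steers (2) to a unit vector $a$ in the strictly unstable subspace. Put $\mu_t=\max\{1,|\xi^\circ[0]|,\dots,|\xi^\circ[t]|\}$.

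Let $W_t$ be the largest norm of the disturbances that affect $d[t]$. By homogeneity, $|d[t]|\le\varepsilon W_t$. Since $w=-Bu$, we get $W_t\lesssim\mu_t+\varepsilon W_t$. Thus $|d[t]|\lesssim\varepsilon\mu_t$, and
$$\xi^\circ[n_c]=a+O(\varepsilon),\qquad\xi^\circ[t+1]=A_c\xi^\circ[t]+O(\varepsilon\mu_t)\quad(t\ge n_c).$$

Choose norms in which $A_c$ expands the strictly unstable component by at least $\rho_1>1$, and the other component by at most $\rho_2<\rho_1$. For small $\varepsilon$, induction shows that the first component increases and dominates the second. Hence $\mu_t\lesssim|\xi^\circ[t]|$ for $t\ge n_c$.

For $t\ge T+n_c$ the law sees only zeros, so $u[t]=0$. Observability then gives
$$|\xi^\circ[t]|\lesssim\varepsilon\mu_{t+n_c}\lesssim\varepsilon|\xi^\circ[t]|.$$
Thus $\varepsilon\gtrsim1$. None of the constants involves $q$ or $T$. ∎

## Appendix E: Proof of Theorem 3

*Lower bounds.* Put $r=r_+$ and $\ell=L+n_c$. Let $a\ne0$ be small and equal to the real part of an eigenvector of $A_c$ for an eigenvalue of modulus one. Then $|A_c^ta|\asymp1$.

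For the worst case, use (11) with $k$ a multiple of $S$. If $S^r\varepsilon$ is below a small constant, both runs remain admissible until time $k+\ell$, and
$$\xi^\circ[k+L]=\pm A_c^La+O(S^r\varepsilon).$$
The runs share $u$ and $y$ on $[k+L,k+\ell)$. By observability, these two states differ by $O(\varepsilon)$. Hence $\varepsilon\gtrsim S^{-r}$.

If the mean-square error is less than $\varepsilon^2/T$, some positive multiple $k$ of $T$ satisfies $\sum_{t=k}^{k+\ell-1}\|d[t]\|^2\le\varepsilon^2$. Since $|\Phi^t|\lesssim S^{r-1}$ for $t\le T$, we have $\|U\Delta\|\lesssim S^r\varepsilon$.

The backward estimate in Step 3 of Appendix C recovers the unit-circle coordinates of $\xi^\circ[k]$. By the Cauchy–Schwarz inequality, its error is $O(S^{r-1/2}\varepsilon)$. Lemma 2 shows that either $S^r\varepsilon\gtrsim1$ or $S^{r-1/2}\varepsilon\gtrsim S^{-1/2}$. In both cases $\varepsilon^2/T\gtrsim T^{-2r-1}$.

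*Upper bounds.* We add a term $p[t]$ to the state update so that the state at the end of a period depends only on that period's measurements. This gives a $(q,T)$-law for every $q\ge2$. Count time from the start of the period. On the stable blocks, subtract $(A_c^S\xi[0])^{\mathrm s}$ in the last step.

Write a unit-circle Jordan block of size $r$ as $J=\lambda(I+N)$, with $N$ the upper shift. Treat conjugate blocks conjugately. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis, let $D=\operatorname{diag}(1,S^{-1},\dots,S^{1-r})$, and define
$$\phi_t=\mathbf e_1^\top J^tD,\qquad\chi_t=S^{1-r}D^{-1}J^{-t-1}\mathbf e_r,$$
$$W_1=\frac1S\sum_{0\le t<S/2}\phi_t^*\phi_t,\qquad W_2=\frac1S\sum_{S/2\le t<S}\chi_t\chi_t^*.$$
The vectors $\phi_t,\chi_t$ are bounded. The matrices $W_1,W_2$ converge to Gram matrices of linearly independent monomials, so their inverses are bounded.

With $\xi$ denoting the state of this block, take $p[t]=0$ for $t<S/2$, and then
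$$\mu=\frac1SW_1^{-1}\sum_{0\le t<S/2}\phi_t^*\xi_1[t],\qquad p[t]=-S^{-r}\mathbf e_r\chi_t^*W_2^{-1}\mu.$$
The vector $D\mu-\xi[0]$ is a linear function of the period's measurements, and $\sum_tJ^{-t-1}p[t]=-D\mu$. So $\xi[0]$ cancels from $\xi[S]$, as required.

The deviation $z=(x-x^\circ,\xi-\xi^\circ)$ obeys the stable dynamics $F$ with input $p$. For bounded disturbances, $|p|\lesssim S^{-r_-}(1+\sup|z|)$, with the supremum over the past. Hence $\sup|z|\lesssim S^{-r_-}$.

In the Gaussian model the covariances of $\xi^\circ$ decay exponentially with the lag. So $\|\mu\|\lesssim S^{-1/2}+\sup\|z\|$, and the same argument gives $\sup\|z\|\lesssim S^{-r_--1/2}$. ∎

## Appendix F: Proof of Corollary 1

The cost is finite exactly when the mean-square error is, so assume both are. Let $X$ be the stabilizing solution of the control Riccati equation and $F_*$ the optimal state feedback. Write $d=(\tilde x,\tilde u)$.

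Add $x[N]^\top Xx[N]$ to the $N$-step cost and complete the squares. The result exceeds its ideal value by the expected sum of the squares, weighted by $Q_u+B^\top XB$, of
$$u[k]-F_*\mathbb E\big(x[k]\mid y[0,k+1)\big)=\tilde u[k]-F_*\tilde x[k].$$
Completing the squares for $\tilde x[k+1]=A\tilde x[k]+B\tilde u[k]$ identifies this sum with
$$\mathbb E\,\tilde x[N]^\top X\tilde x[N]+\sum_{k<N}\mathbb E\big(\tilde x^\top Q_x\tilde x+\tilde u^\top Q_u\tilde u\big)[k].$$
The terminal terms cancel up to $2\mathbb E\,x^\circ[N]^\top X\tilde x[N]=O(\sqrt N)$. Divide by $N$ and take upper limits. ∎

## Appendix G: Proof of Lemma 1

The case $n=0$ is empty. Otherwise $h>0$ by (3). Let $\tau$ be a power of $S$, fixed below. Until then, no factor $\mathsf p$ depends on $\tau$. Put $V_0=\tau^n\prod_i\theta_i$, and write $\mathbb B(r)=\{\omega:|\omega_i|\le r_i\text{ for all }i\}$. Voronoi cells and nearest points refer to the weighted norm $(\sum_i\omega_i^2/(\tau\theta_i)^2)^{1/2}$.

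Call a lattice $\Lambda$ of covolume $V_0$ *regular* if neither $\Lambda$ nor $|\det M|^{-1/n}M\Lambda$ has a nonzero vector of weighted norm below $\rho$. For a small constant $\rho$ and $n\ge2$, Siegel's random lattice is regular with probability at least $3/4$. By Proposition 1, both Voronoi cells then lie in $O(\tau)\mathbb B(\theta)$.

*The maps.* Suppose $\Lambda_j$ and $\Lambda_{j+1}$ are regular. The following matching argument is standard for bounded displacement between lattices; compare [21].

Let $D_1$ and $D_2$ be the closed cells of $|\det M|^{-1/n}M\Lambda_j$ and $\Lambda_{j+1}$. Both have volume $V_0$. Since $|\det M|\ge1$, the translates of $D_1$ by $M\Lambda_j$ have disjoint interiors. Join $\omega\in M\Lambda_j$ to $\omega'\in\Lambda_{j+1}$ when $\omega+D_1$ meets $\omega'+D_2$. Comparing volumes verifies Hall's condition.

After a translation, we obtain an injection $\pi_j:M\Lambda_j\to\Lambda_{j+1}$ with $\pi_j(0)=0$ and displacements in $O(\tau)\mathbb B(\theta)$. Define
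$$\psi_j(\zeta,b)=\pi_j(M\zeta)+(\text{the point of }\Lambda_{j+1}\text{ nearest to }b),$$
with ties broken in a fixed order. Property 1 holds.

If property 2 fails, the differences $\omega_0,\dots,\omega_{q-1}$ of two sequences satisfy
$$\omega_t\in\Lambda_{j+t}\setminus\{0\},\qquad|\omega_t|\le4S,\qquad\omega_{t+1}-M\omega_t\in\Omega,\tag{17}$$
where $\Omega$ is a constant multiple of $\tau\mathbb B(\theta)$. They are nonzero because the maps $\pi_j$ are injective. We choose the lattices so that (17) has no solution.

*The case $n=1$.* Take $\Lambda_j=V_0\mathbb Z$. Here $|M|=e^{hS}$, so (17) gives $|\omega_{t+1}|\ge\frac12e^{hS}|\omega_t|$. By (5), $|\omega_{q-1}|\ge2^{1-q}\tau$. This exceeds $4S$ when $\tau=S^2$.

*The case $n\ge2$.* Define
$$r_i^{(q-1)}=1,\qquad r_i^{(t-1)}=e^{-h_iS}\max\{r_i^{(t)},\tau\theta_i\}.$$
For large $S$ we have $\tau\theta_i\le1$, so $r_i^{(t)}=1$ whenever $h_i=0$.

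Every solution of (17) has $\omega_t\in X_t:=\mathsf p\,\mathbb B(r^{(t)})$, for one fixed factor $\mathsf p$. Where $h_i=0$, this follows from $|\omega_t|\le4S$. Where $h_i>0$, it follows from (4) by backward induction on $t$.

Define the finite sets
$$Z_j^0=(\Lambda_j\setminus\{0\})\cap X_0,\qquad Z_j^t=(\Lambda_j\setminus\{0\})\cap X_t\cap(MZ_{j-1}^{t-1}+\Omega),$$
with $Z_{-q}^t$ empty. A solution of (17) has $\omega_t\in Z_{j+t}^t$. It therefore suffices to make every $Z_j^{q-1}$ empty.

Choose the lattices one at a time. With the earlier ones fixed, Siegel's formula gives
$$\mathbb E\,\#Z_j^0\le\mathsf p\prod_i\frac{r_i^{(0)}}{\tau\theta_i},\qquad\mathbb E\,\#Z_j^t\le\mathsf p\,\#Z_{j-1}^{t-1}\prod_i\min\Big\{1,\frac{r_i^{(t)}}{\tau\theta_i}\Big\}.$$
By Markov's inequality, with probability at least $1/2$ none of these $q$ counts exceeds $2q$ times its bound. Some regular lattice has this property; take it as $\Lambda_j$.

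The definition of $r^{(t)}$ gives
$$r_i^{(t-1)}\min\Big\{1,\frac{r_i^{(t)}}{\tau\theta_i}\Big\}=e^{-h_iS}r_i^{(t)}.$$
The product of $q$ successive bounds therefore telescopes. By (5),
$$\#Z_j^{q-1}\le\mathsf p\,\frac{e^{-hL}}{\tau^n\prod_i\theta_i}\le\mathsf p\,\tau^{-n}.$$
This is less than one when $\tau$ is a sufficiently large power of $S$.

*The simpler maps for $q=2$.* The set $\{\omega:|\omega|\le4S,\ |M\omega|\le4S+1\}$ has volume at most $\mathsf p\,e^{-hS}\le\mathsf p\,\tau^{-n}V_0$. For a large power $\tau$, some regular lattice has no nonzero point in it. This follows from Siegel's formula if $n\ge2$, and directly if $n=1$. Rounding $M\zeta+b$ to this lattice gives property 1. The rounding error is below $1/2$, so property 2 holds as well. ∎

## Appendix H: Proof of Theorem 4

Let $z_j=(x[jS]-x^\circ[jS],\ \hat\xi_j-\xi^\circ[jS])$. After $t$ steps of period $j$ the deviation is $F^tz_j$, so $|d[k]|\lesssim|z_j|$ throughout that period.

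The definition of a chain and (6) give $|\hat\xi_j|\lesssim S$ for all measurements. Since $|F^S|\le1/2$,
$$|z_j|\le O(S)+\nu_j,\qquad\nu_j:=\sum_{i=0}^j2^{i-j}|\xi^\circ[iS]|.\tag{18}$$
Call period $j$ *calm* if $\nu_{j+1}\le S$. In that case $\nu_j\le2S$ and $|z_j|\lesssim S$.

*A calm period extends the chosen chain.* The state reached at the end of the period is
$$\xi_{\rm end}=A_c^S\hat\xi_j+b_j=\xi^\circ[(j+1)S]+o(1),$$
where $o(1)$ refers to $S\to\infty$. So $|\xi_{\rm end}|\le S+o(1)$.

On stable blocks, $A_c^S$ and $M$ are exponentially small. On the other blocks, $M=A_c^S$ and $\hat\xi_j^{\mathrm e}=\zeta_j^{\mathrm e}$. Hence $b_j^{\mathrm s}=\xi_{\rm end}^{\mathrm s}+o(1)$, and $\psi_j(\zeta_j,b_j)$ equals the retained part of $\xi_{\rm end}$ up to $o(1)$. Both have norm at most $2S$. Therefore
$$a_{j+1}\ge\min\{a_j+1,q-1\}.\tag{19}$$

*At full age the restart is small.* Suppose period $j$ is calm and $a_j=q-1$. By property 2 of Lemma 1, the chain chosen at $j+1$ is the extended chain with its first term removed. With $i=j-q+1$, equation (6) gives
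$$(\hat\xi_{j+1}-\xi_{\rm end})^{\mathrm e}=(\zeta_{j+1}-A_c^S\zeta_j-b_j)^{\mathrm e},$$
$$(\hat\xi_{j+1}-\xi_{\rm end})^{\mathrm s}=\big(A_c^L(\zeta_{i+1}-A_c^S\zeta_i-b_i)\big)^{\mathrm s}.$$

The first expression is at most $\mathsf p\,\delta$ by property 1. On a retained stable block, the second is at most $\mathsf p\,e^{-m_lL}\theta_l=\mathsf p\,\delta$, by property 1, (4) and (5). On any other stable block, the $\zeta$ terms vanish, $|b_i^{\mathrm s}|\le2S$, and $|A_l^L|\le\mathsf p\,\delta$. Thus
$$|z_{j+1}|\le|F^S|\,|z_j|+\mathsf p\,\delta.\tag{20}$$

*Bounded disturbances.* Here $\nu_j\lesssim1$, so every period is calm. At $j=0$ the zero sequence is the unique chain of full age, so $z_0=0$. By (19) and (20), $|z_j|\le\mathsf p\,\delta$ for all $j$.

*Gaussian disturbances.* Fix an integer $j_0\ge1$ with $|F^S|^{j_0}\le\delta$ for all large $S$. Suppose that the $j_0+q$ periods before $j$ are calm, or that all earlier periods are calm if there are fewer.

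In the second case, the preceding paragraph gives $|z_j|\le\mathsf p\,\delta$. In the first, (19) gives full age from period $j-j_0$ through period $j$. Then (18) and $j_0$ applications of (20) give the same bound.

The vectors $\xi^\circ[iS]$ are centred Gaussian with bounded covariance. By Jensen's inequality, $\mathbb E\exp(\kappa_3\nu_j^2)\lesssim1$ for some constant $\kappa_3>0$. So the supposition fails with probability $O(e^{-\kappa_3S^2})$. By (18) and the Cauchy–Schwarz inequality, this event contributes at most $\mathsf p\,e^{-\kappa_3S^2/2}$ to $\|z_j\|^2$. Hence $\|z_j\|^2\le\mathsf p\,\delta^2$ for every $j$. ∎

## Appendix I: Proof of Theorem 5

The sensor saturates each entry of $y$ at $\pm S$. Round the result and the controller matrices to $\mu$ fractional bits, marking rounded quantities with bars. Following the scaling of [1], at step $t$ of a period the cloud evaluates
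$$\sigma[t+1]=(2^\mu\bar A_c)\sigma[t]+(2^{\mu(t+1)}\bar B_c)(2^\mu\bar y[t]),\qquad\sigma[0]=0,$$
and the output $(2^\mu\bar C_c)\sigma[t]+(2^{\mu(t+1)}\bar D_c)(2^\mu\bar y[t])$.

These formulas use only sums and products with public integers, so they can be evaluated on ciphertexts. The actuator divides the final states by $2^{\mu(S+1)}$ to obtain $\bar b_j$, and divides the output by $2^{\mu(t+2)}$.

While the sensor does not saturate, rounding changes $b_j$ and the output by at most $2^{-\mu}e^{O(S)}$. Some $\mu=O(S)$ makes this at most $\delta$. For any measurements, all the integers then have modulus at most $2^{O(S^2)}$. A Paillier modulus of $O(T^2)$ bits represents them exactly.

The actuator applies the restart rule to the $\bar b_j$. Each $\bar b_j$ has exactly the same value whenever it is used, so the extension and uniqueness of chains in Appendix H are unchanged. The expression for $\xi_{\rm end}$, the deviation within a period, and (20) each acquire an additional $O(\delta)$.

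Hence $|d[k]|\le\mathsf p\,\delta$ until the sensor first saturates. For unit-bounded disturbances this keeps the next measurement $O(1)$, so by induction saturation never occurs. ∎
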